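# Exact sample complexity of minimum-volume NMF via the negative spherical perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples nonnegative matrix factorization (NMF) needs before the *minimum-volume* criterion identifies its $r$ latent components. The standard guarantee is the *sufficiently scattered condition* (SSC), whose phase transition on random sparse weights has been mapped experimentally. Let each weight be nonzero with a fixed probability $\theta$, with Dirichlet$(\nu)$ values on the support of each sample. We prove that identifiability has the sharp threshold $n=2r/(1-\theta)$. This holds for every $\theta$ when $\nu\le 2/3$, and for $\theta\le0.19$ or $\theta\ge0.67$ when $\nu\le1$. The SSC can have a different threshold. For $\nu=1$ and $\theta\le1/3$, we show that it equals the capacity of the *negative spherical perceptron* with margin $-\sqrt{\theta/(2-\theta)}$, which is strictly larger. For sparse weights there is therefore a whole range of sample sizes in which the factorization is identifiable although the SSC fails.

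**Index Terms: Nonnegative matrix factorization; Identifiability; Negative spherical perceptron; Random duality.**

## 1 Introduction

NMF writes a data matrix as $WH$, where the $r$ columns of $W$ are latent components and the $n$ columns of $H\ge0$ are mixing weights. The components can be interpreted only if the data determine them. The first guarantees required a pure sample of every component [1, 2]. Huang, Sidiropoulos and Swami [3] replaced this by the much weaker SSC. Then [4, 5] showed that, under the SSC, the smallest simplex enclosing the data is the true one. Volume criteria and the SSC now underlie identifiability results for topic models, crowdsourcing and learning with noisy labels [6–9]. Robustness to noise was recently studied in [10].

### 1.1 *Random* weights — no sharp sample sizes

These guarantees are deterministic and do not say how many samples are needed. The SSC requires $r-1$ zeros in every row of $H$ and is NP-hard to check [3]. Experiments led to the rule of thumb that, for random sparse $H$, these $r-1$ zeros also suffice [3, 6]. Gillis and Luce [11] checked the SSC exactly for $r\le20$ on sparse Dirichlet$(1)$ weights and observed a phase transition. Sufficient sample sizes without sharp constants are known for an approximate SSC and for a related signed model [8, 12]. We know of no published threshold for the SSC or for identifiability itself.

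We relate both questions to spherical perceptrons. For nonnegative margins their capacity is known through convexity [13–15]. For negative margins convexity is lost and the same formula is only an upper bound, which is not tight in general [15–17]. The limiting free energy for general bounded potentials was obtained recently in [18].

With $n/r\to\alpha$ and $\theta$ fixed, we prove the following.

- Identifiability fails for $\alpha<2/(1-\theta)$. In the ranges given in the abstract it holds for all larger $\alpha$ (Theorem 1 and Corollary 2). The correct count is thus $2r$ zeros per row, and the rule of thumb fails for large $r$.
- For Dirichlet$(1)$ weights, the SSC threshold is the negative perceptron capacity if $\theta\le1/3$, and $2/(1-\theta)$ if $\theta\ge0.77$ (Theorem 2 and Corollary 2).

For the remaining parameters with $\nu\le 1$ we obtain two-sided bounds that do not match.

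There are two obstacles. First, the patterns of our perceptron are skewed and its solutions may have large coordinates, so Gaussian universality fails. Second, the identifiability threshold can lie below the SSC threshold, so the usual proof of identifiability cannot reach it.

## 2 Connecting NMF to random feasibility problems

### 2.1 Identifiability $\longleftrightarrow$ dual cone connection

Let $W$ have full column rank, let $H\in\mathbb R_+^{r\times n}$ have columns $h_j$, and let $\bar H$ be $H$ with its columns scaled to sum to one. The minimum-volume criterion is

$$\min\ \det(W'^TW')\quad\text{subject to}\quad W'H'=W\bar H,\quad H'\ge0,\quad \mathbf 1^TH'=\mathbf 1^T. \tag{1}$$

Put $\mathcal K=\{x\in\mathbb R^r:H^Tx\ge0\}$. If $H$ has rank $r$, the feasible points of (1) are $(WQ^{-1},Q\bar H)$, where $Q$ is invertible, has its rows in $\mathcal K$, and has column sums one. Call such $Q$ *admissible*. We call $H$ *identifiable* if it has rank $r$ and every admissible $Q$ with $|\det Q|\ge1$ is a permutation matrix. In that case (1) recovers $W$ up to the order of its columns.

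In dual form, the SSC [3], [11, Definition 1] reads

$$x\in\mathcal K,\quad \|x\|=1,\quad \mathbf 1\cdot x\le1\quad\Longrightarrow\quad x\in\{e_1,\dots,e_r\}. \tag{2}$$

It implies identifiability by Hadamard's inequality and the AM–GM inequality.

### 2.2 Dual cone $\longleftrightarrow$ perceptron connection

The entries of $H$ are i.i.d. copies of a variable $h$ that equals $0$ with probability $p=1-\theta\in(0,1)$, and equals $\xi$ otherwise. We assume that $\mathbb E\xi^6<\infty$ and that $\xi$ is a *mixture of exponentials*, that is, a standard exponential times an independent positive scale. This includes $\xi\sim\mathrm{Gamma}(\nu)$ for $\nu\le1$, for which the columns of $\bar H$ are Dirichlet$(\nu)$ on their supports.

Let $\mu$ and $\sigma^2$ be the mean and variance of $h$, and put

$$z=\frac{h-\mu}{\sigma},\qquad \chi=\frac{\mathbb E\xi^2}{(\mathbb E\xi)^2}\ge2,\qquad \kappa=\frac\mu\sigma=\sqrt{\frac{\theta}{\chi-\theta}}.$$

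Let $Z$ be the entrywise standardization of $H$, with columns $z_j$. Then

$$x\in\mathcal K\iff z_j\cdot x+\kappa\,(\mathbf 1\cdot x)\ge0\quad\text{for all }j. \tag{3}$$

A violation of (2) is therefore a nontrivial solution of a spherical perceptron with margin $-\kappa$.

Below, $g$ is a standard normal and $G$ is a standard Gaussian matrix with columns $g_j$. We write $\phi,\Phi,\bar\Phi$ for the normal density, distribution function and tail, and $t_-=\max(-t,0)$. For i.i.d. copies $M_j$ of $M\in(-\infty,\infty]$, independent of $G$, define the Gaussian ground state energy and the capacity by

$$\mathcal E_{d,n}(M)=\mathbb E\min_{u\in\mathbb S^{d-1}}\sum_{j\le n}(M_j+g_j\cdot u)_-^2,\qquad \alpha_c(\kappa)=\sup\{\alpha:\mathcal E_{r,\lfloor\alpha r\rfloor}(\kappa)=o(r)\}.$$

Proposition 2 and Lemma 3 show that $\alpha_c$ is the usual threshold for exact feasibility. We also use

$$f(m)=\mathbb E(m+g)_-^2,\qquad \tilde f(m)=\max_{\tau\ge0}\{f(m-\tau)-\tau^2\},$$

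$$\ell=\frac{\phi(\kappa)}{2\bar\Phi(\kappa)},\qquad \alpha_0(\kappa)=2(1+\kappa\ell)^2 .$$

Throughout, $r\to\infty$, $n/r\to\alpha\in(0,\infty)$, and "whp" means with probability tending to one. Whp $\|Z\|\le C_0\sqrt r$ for a constant $C_0$ [19]. By the fourth moment bound, whp all row and column averages of $H$ are $\mu+o(1)$.

## 3 Sparse weights from the viewpoint of random duality

This section uses only that $z$ is standardized and has six moments. The random primal and dual approach to perceptrons is that of Stojnic [15], based on Gordon's inequality [20]. Our use of Lindeberg's method follows ideas from [21–23].

### 3.1 Two auxiliary facts

**Lemma 1.** *Fix $L$. Let $V\ge0$ be $C^3$, with $V(0),|V''|,|V'''|\le L$ and $|V'|\le L(1+\sqrt V)$. Let $T\subset\mathbb R^d$, $d\le r$, consist of at most $e^{Lr}$ vectors with $\|u\|\le1$ and $\|u\|_\infty\le r^{-2/5}$. Let $v\in\mathbb R^n$ be independent of the patterns, with $\mathbb Ev_j^4\le L$. Then*

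$$\mathbb E\min_{u\in T}\sum_jV(v_j+z_j\cdot u)-\mathbb E\min_{u\in T}\sum_jV(v_j+g_j\cdot u)=o(r),$$

*uniformly in $T$ and $v$. Here the patterns have dimension $d$.*

*Proof.* Replace the minimum by $-\beta^{-1}\log\sum_{u\in T}\exp(-\beta\sum_jV_j(u))$, where $V_j(u)$ is the $j$th summand. This costs at most $Lr/\beta$.

The third derivative in an entry of pattern $j$ is at most $C_\beta r^{-6/5}(1+\langle V_j^{3/2}\rangle)$ in absolute value, where $\langle\cdot\rangle$ is the Gibbs average. By Chebyshev's association inequality, $\langle V_j^{3/2}\rangle$ can only increase if the factor $e^{-\beta V_j}$ is removed from the Gibbs weights. The resulting measure is independent of pattern $j$, and $V(t)\le C(1+t^2)$.

So when one entry is exchanged for a Gaussian, the expected Taylor remainder is at most $C_\beta r^{-6/5}$, by the sixth moment assumption. The lower order terms agree. Summing over the entries gives $C_\beta r^{4/5}$. Let $r\to\infty$ and then $\beta\to\infty$. ∎

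For $b\in(0,\infty]$, let $\mathcal W_b=\{w\in\mathbb R^n_+:\sum_jw_j\le bn\}$.

**Lemma 2.** *Let $v$ be independent of $G$ with $\mathbb Ev_j^4\le L$, and let $s\le1$. For $J\subset[n]$ put*

$$d_J=\min_{\|u\|=s,\ w\in\mathcal W_b}\|(v+G^Tu-w)_J\|.$$

*Then, for $\delta\in(0,1)$,*

$$\mathbb Ed_{[n]}\le\mathbb E\min_{|J^c|\le\delta n}d_J+C\delta^{1/4}\sqrt n.$$

*Proof.* Take a minimizer for $J$ that does not depend on the other patterns, and set $w=0$ off $J$. This gives

$$\mathbb E_Gd_{[n]}\le\mathbb E_Gd_J+(\delta n)^{1/4}\|v\|_4+\sqrt{\delta n}.$$

Each $d_J$ is $1$-Lipschitz in $G$, and there are at most $(e/\delta)^{\delta n}$ sets $J$. Gaussian concentration gives $\mathbb E_G\max_J(\mathbb E_Gd_J-d_J)\le\sqrt{2\delta n\log(e/\delta)}$. Now average over $v$. ∎

### 3.2 Transferring infeasibility

Fix integers $k=k(r)$ with $r^{4/5}\le k=o(r)$. A *core* of a unit vector $x$ is a set $S$ of $k$ indices outside which $|x_i|\le r^{-2/5}$. Every unit vector has one. We keep the true entries on the core and make the others Gaussian.

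For $a\in\mathbb R^k$, let $Z_0$ consist of $k$ rows of $Z$, let $G$ have $r-k$ rows, and define the *random primal*

$$\mathcal D(a,s,m,b)=r^{-1/2}\,\mathbb E\min_{\|u\|=s}\operatorname{dist}(m\mathbf 1+Z_0^Ta+G^Tu,\ \mathcal W_b).$$

**Proposition 1.** *Fix $\varepsilon,B,C_0$. Outside an event of probability $e^{-\Omega(r)}$, the following holds whenever $\|Z\|\le C_0\sqrt r$. Let $x$ be any unit vector with core $S$, and put $a=x_S$, $s=\|x_{S^c}\|$. If $m\mathbf 1+Z^Tx\in\mathcal W_b$ with $|m|\le B$ and $1/B\le b\le B$, then $\mathcal D(a,s,m,b)\le\varepsilon$.*

*Proof.* On this range, $\mathcal D$ is Lipschitz in all its arguments, uniformly in $r$. For $b$, this follows by rescaling the projection onto $\mathcal W_b$, whose norm is at most that of the projected vector.

For large $K$, choose a smooth bounded $V\ge0$ with bounded derivatives such that

- $V(t)\le t$ for $t\ge0$;
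- $V(t)\ge t-1/K$ for $t\le K$;
- $V(t)\ge K-1$ outside $(-1/K,K)$.

For small $\eta$, place $(a,s,m,b)$ on an $\eta$-net. Together with $S$, there are $e^{o(r)}$ choices. Let $T_s$ be an $\eta$-net of $\{u:\|u\|=s,\ \|u\|_\infty\le r^{-2/5}\}$ of size at most $(3/\eta)^r$. For each choice put

$$Y_Z=\min_{u\in T_s}\frac1n\sum_jV\big(m+(z_j)_S\cdot a+(z_j)_{S^c}\cdot u\big).$$

Define $Y_G$ in the same way with Gaussian entries off $S$. By bounded differences over the columns, with probability $1-e^{-\Omega(r)}$ all the $Y_Z$ are within $1/(4K)$ of their means.

Given $x$ as in the statement, round its parameters, with $s$ rounded down and $b$ rounded up. If $\eta$ is small in terms of $K$, the bound on $\|Z\|$ gives $Y_Z\le b+1/(4K)$. Hence $\mathbb EY_Z\le b+1/(2K)$. By Lemma 1 and bounded differences, $Y_G\le b+1/K$ whp.

On that event, let $v_j$ be the arguments of $V$ at the Gaussian minimizer. All but $(B+1)n/(K-1)$ of them lie in $(-1/K,K)$. On those indices, the numbers $(v_j-1/K)_+$ are within $1/K$ of $v_j$ and sum to at most $(b+1/K)n$. The distances in Lemma 2 have second moment $O(r)$, so that lemma yields

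$$\mathcal D(a,s,m,b+1/K)\le CK^{-1/4}+o(1).$$

Undo the rounding, and take $K$ large and $\eta$ small. ∎

If $m$ is bounded and $m\mathbf 1+Z^Tx\ge0$, then this vector automatically lies in $\mathcal W_B$ for large $B$.

Write $X=a\cdot\mathbf z+sg$, where $\mathbf z$ has i.i.d. coordinates distributed as $z$ and independent of $g$.

**Corollary 1 (random dual).** *The conclusion of Proposition 1 may be replaced by*

$$\alpha\,\mathbb E(m+X)_-^2\le s^2+\varepsilon, \tag{4}$$

$$\alpha\,\big[\mathbb E(b-\tau+X)_-^2-\tau^2\big]\le s^2+\varepsilon\qquad\text{for all }\tau\in[0,B]. \tag{5}$$

*Proof.* Write the distance as $\min_w\max_{\|y\|=1}y\cdot(v+G^Tu-w)$. Gordon's min–max inequality [20] gives, for fixed $v$ and a standard Gaussian $\mathbf g\in\mathbb R^n$,

$$\mathbb E\min_{\|u\|=s}\operatorname{dist}(v+G^Tu,\mathcal W_b)\ge\mathbb E\operatorname{dist}(v+s\mathbf g,\mathcal W_b)-s\sqrt r. \tag{6}$$

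In our case $v+s\mathbf g$ has i.i.d. coordinates $m+X_j$. For $w\in\mathcal W_b$, the sum $\sum_j(w_j-m-X_j)^2$ is at least $\sum_j(m+X_j)_-^2$. With bars denoting averages, it is also at least

$$\sum_j(w_j-\bar w-X_j+\bar X+\tau)^2-n\tau^2\ \ge\ \sum_j(b-\tau+X_j-\bar X)_-^2-n\tau^2 .$$

Since $\mathbb EX^4$ is bounded, the law of large numbers applies uniformly in the parameters. ∎

### 3.3 Transferring feasibility

**Proposition 2.** *Let $m\in\mathbb R$ and suppose $\mathcal E_{r,n}(m)=o(r)$. For every $\varepsilon>0$, whp there is a unit vector $x\perp\mathbf 1$ with $z_j\cdot x+m+\varepsilon\ge0$ for all $j$.*

*Proof.* By rotation invariance, the Gaussian minimizer may be taken uniform on the sphere. Whp it is within $o(1)$ of the set of unit vectors $u\perp\mathbf 1$ with $\|u\|_\infty\le r^{-2/5}$. Let $T$ be an $\eta$-net of this set.

Let $V(t)=\mathbb E(t+U)_-^2$, where $U$ has a smooth density supported in $[0,\eta]$. The expected Gaussian minimum of $\sum_jV(m+g_j\cdot u)$ over $T$ is at most $C\eta^2r$. By Lemma 1 and Markov's inequality, with probability at least $1-C\eta$ some $u\in T$ has a residual $w=((m+\eta)\mathbf 1+Z^Tu)_-$ with $\|w\|\le\sqrt{\eta r}$.

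To remove the residual we use a small-ball argument in the manner of [24]. Let $P$ be the projection onto $\mathbf 1^\perp$, and let $\delta=\eta^{1/4}$. We claim that, with probability at least $1-C\sqrt\delta$,

$$\|PZ\lambda\|+\|\lambda\|_1\ge\delta\sqrt r\,\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^n. \tag{7}$$

It suffices to treat unit $\lambda$ with $\|\lambda\|_1\le\delta\sqrt r$. Pair up the rows of $Z$, and let the rows of $Z'$ be the differences within pairs, divided by $\sqrt2$. Then $\|PZ\lambda\|\ge\|Z'\lambda\|_1/\sqrt r$, and the fourth moment bound gives $\mathbb E\|Z'\lambda\|_1\ge cr$.

By symmetrization and contraction, the expected supremum of the deviation of $\|Z'\lambda\|_1$ from its mean is at most $4\sqrt r\,\mathbb E\sup_\lambda\lambda\cdot\zeta$, where the coordinates of $\zeta$ have bounded fourth moments. Truncating them at $\delta^{-1/2}$ bounds this by $C\sqrt\delta\,r$. Markov's inequality gives (7).

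By the separation theorem, (7) provides $v\perp\mathbf 1$ with $\|v\|\le\eta^{1/4}$ and $\|Z^Tv-w\|_\infty\le\eta^{1/4}$. Take $x=(u+v)/\|u+v\|$, with $\eta$ arbitrarily small. ∎

### 3.4 A hierarchical comparison of random and constant margins

The dual (4) is not tight for negative margins. To reach the exact capacity we compare two perceptrons directly.

**Proposition 3.** *Let $d/r\to1$, and let $M=M^{(r)}\in(-\infty,\infty]$ satisfy*

$$\sup_r\mathbb EM_-^4<\infty,\qquad \mathbb E\big(1-\ell(M-\kappa)\big)_+^2\ge1. \tag{8}$$

*Then $\mathcal E_{d,n}(M)\ge\mathcal E_{d,n}(\kappa)-o(r)$.*

We use the following facts from [25, Theorems 2.9, 2.13–2.17 and 3.2], whose proofs need only that configurations have unit self-overlap. Add to the exponent of a Gibbs measure the perturbation $r^{1/3}\sum_{q\ge1}2^{-q}x_q\Gamma_q(u)$. Here the $\Gamma_q$ are independent centered Gaussian fields with covariance $(u\cdot u')^q$, and the $x_q$ are i.i.d. uniform on $[1,2]$.

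- The perturbation changes the expected log partition function by $o(r)$. If the log partition function has variance $O(r)$, uniformly for $x_q\in[0,3]$, then the errors in the Ghirlanda–Guerra identities tend to zero on average over $x$.
- A limiting overlap array that satisfies these identities is a limit of overlap arrays of finite Ruelle cascades.
- For a cascade, the function $y\mapsto-\mathbb E\log\langle e^{-F_0(y+\mathbf g\cdot u)}\rangle$ is obtained from $F_0$ by finitely many steps of the form

$$F\ \mapsto\ -\zeta^{-1}\log\mathbb E\,e^{-\zeta F(\cdot+\varsigma g)},\qquad \zeta\in[0,1],\ \varsigma\ge0, \tag{9}$$

where $\zeta=0$ means a plain expectation.

*Proof of Proposition 3.* Let $V(t)=t_-^2$. Restrict $u$ to an $\eta$-net of the sphere, pass to inverse temperature $\beta$, and add the perturbation. The energies change by $O(\eta r)+O(r\beta^{-1}\log(3/\eta))+o(r)$. So it suffices to compare the log partition functions for fixed $\eta$ and $\beta$.

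Change the margins from $\kappa$ to $M_j$ one at a time. Let $\langle\cdot\rangle_j$ be the Gibbs average at step $j$ with pattern $j$ deleted, and put

$$F_{r,j,x}(y)=-\mathbb E\log\langle e^{-\beta V(y+g_j\cdot u)}\rangle_j .$$

This function is nonincreasing, and it lies between $0$ and $\beta f(y)$ by Jensen's inequality. Step $j$ changes the expected log partition function by the $x$-average of $F_{r,j,x}(\kappa)-\mathbb EF_{r,j,x}(M)$. We show that this is at most $o(1)$, uniformly in $j$.

Suppose instead that it exceeds some $\varepsilon>0$ along a sequence $(r,j_r)$. Deleting a pattern changes the log partition function by at most $\beta$ times the average of its loss under the Gibbs measure without it. This has bounded second moment. The Efron–Stein inequality and Gaussian concentration for the perturbation therefore give variance $O(r)$.

We may thus choose $x=x(r)$ for which the difference exceeds $\varepsilon/2$ and the Ghirlanda–Guerra errors vanish. Pass to a subsequence on which the overlap arrays converge.

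If $V$ is replaced by $\min(V,K)$, polynomial approximation of the logarithm shows that $F_{r,j,x}(y)$ is a continuous function of the law of the overlap array. By Jensen's and Chebyshev's inequalities, this replacement costs at most $\beta\,\mathbb E(V(y+g)-K)_+$, whatever the Gibbs measure. Hence $F_{r,j,x}$ converges pointwise to a function $F$ that is a pointwise limit of iterates of (9) started from $\beta V$. We need two properties of $F$.

*(i) $\sqrt F$ is convex.* This holds for $\beta V$. For $\zeta>0$, the stochastic control representation [26, 27] expresses the result of a step (9) as

$$\inf_v\ \mathbb E\Big[F\Big(y+\varsigma B_1+\varsigma\!\int_0^1v_t\,dt\Big)+\frac1{2\zeta}\int_0^1v_t^2\,dt\Big],$$

where $B$ is a Brownian motion and $v$ is adapted. If $\sqrt F$ is convex, the square root of this expectation is jointly convex in $(y,v)$. So is its infimum over $v$, as a function of $y$. For $\zeta=0$, take $v=0$.

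*(ii) $F/\bar\Phi$ is nonincreasing.* This is a positive-temperature analogue of Tsirelson's theorem on the density of a Gaussian maximum [28]. It suffices to prove it before the limit. Put $w=y+g_j\cdot u$, and let the Gibbs average include pattern $j$ with margin $y$. Gaussian integration by parts gives, with two replicas,

$$F''+yF'=\beta\,\mathbb E\langle wV'(w)\rangle+\beta^2\,\mathbb E\big\langle(1-u^1\cdot u^2)V'(w^1)V'(w^2)\big\rangle\ge0 .$$

So $-F'/\phi$ is nonincreasing. Integrating from $y$ to $\infty$ gives $F\phi\le-F'\bar\Phi$, which is (ii).

By (i) and (ii), $F(y)\ge F(\kappa)(1-\ell'(y-\kappa))_+^2$ for some $\ell'\ge\ell$. The function $\ell'\mapsto\mathbb E(1-\ell'(M-\kappa))_+^2$ is convex, is at most $1$ at $0^+$, and is at least $1$ at $\ell$. Hence $\mathbb EF(M)\ge F(\kappa)$.

Monotone functions that converge pointwise to a continuous function converge locally uniformly. With the envelope $\beta f$ and (8), this contradicts the choice of the sequence. ∎

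**Lemma 3.**

*(a) $\alpha_0(\kappa)\le\alpha_c(\kappa)\le1/f(\kappa)$.*

*(b) If $\alpha<\alpha_c(\kappa)$, then $\mathcal E_{r,n}(\kappa')=o(r)$ for some $\kappa'<\kappa$.*

*(c) If $\alpha>\alpha_c(\kappa)$ and $d/r\to1$, then $\liminf\mathcal E_{d,n}(\kappa)/r>0$.*

*Proof.* (a) The upper bound is due to [15] and follows from (6). For the lower bound, let $M=0$ with probability $2/\alpha_0$ and $M=\infty$ otherwise. Then (8) holds. If $\alpha<\alpha_0$, the density of patterns with margin zero is below $2$, so $\mathcal E_{r,n}(M)=o(r)$ by Wendel's theorem [13]. Apply Proposition 3.

(b) Choose $\delta>0$ with $\alpha'=\alpha/(1-\delta)<\alpha_c$, and start with $n'=\lfloor\alpha'r\rfloor$ patterns. For small $\gamma$, whp no unit vector $u$ has $(1+\delta/2)r$ indices with $|\kappa+g_j\cdot u|\le\gamma$. Indeed, on $\|G\|\le C\sqrt r$, a union bound over index sets and a $\gamma$-net gives probability at most $2^{n'}(3/\gamma)^r(C\gamma)^{(1+\delta/2)r}$.

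The minimizer $u$ therefore has at most $(1+\delta/2+o(1))r$ indices with $\kappa+g_j\cdot u\le\gamma$. Keep $n$ patterns chosen uniformly at random. Whp at most $(1-\delta/3)r$ of these indices remain. The subspace orthogonal to their patterns and to $u$ has dimension at least $\delta r/4$.

By Šidák's inequality [29], a standard Gaussian vector $v$ in this subspace satisfies $|g_j\cdot v|\le\|g_j\|$ for all $j$ with probability at least $(2/3)^{n'}$. For small $c$, this exceeds $\mathbb P(\|v\|\le c\sqrt r)$. Since whp all $\|g_j\|\le2\sqrt r$, rescaling gives a vector $v$ in the subspace with $\|v\|=c\gamma/2$ and all $|g_j\cdot v|\le\gamma$. On the kept patterns, $u+v$ has the same violations as $u$. Take $\kappa'=\kappa/\sqrt{1+c^2\gamma^2/4}$.

(c) By monotonicity in $n$, it suffices to treat $d=r$ and $n=\lfloor\alpha r\rfloor$. By [18], for every bounded continuous $V$ the quantity $r^{-1}\mathbb E\log\int\exp(\sum_jV(g_j\cdot u))\,du$ converges, where $du$ is the uniform probability measure on the sphere.

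Take $V(t)=-\beta\min(1,(\kappa+t)_-)$ and let $\beta\to\infty$. This potential is Lipschitz, and caps of radius $\eta$ have measure at least $(\eta/3)^r$. It follows that $r^{-1}\mathbb E\min_u\sum_j\min(1,(\kappa+g_j\cdot u)_-)$ converges.

If $\liminf\mathcal E_{r,n}(\kappa)/r=0$, this limit is zero. Then, for every $\delta>0$, whp some $u$ violates at most $\delta n$ constraints by more than $\delta$. Lemma 2 and Gaussian concentration give $\mathcal E_{r,n}(\kappa)=o(r)$, contradicting $\alpha>\alpha_c$. ∎

The preprint [18] is used only in Lemma 3(c), and through it in Theorem 2(c).

## 4 Evaluating the thresholds

### 4.1 Closed form bounds on the random dual

The duals (4) and (5) depend on the whole core $a$. We first reduce it to a single coordinate, and then eliminate that coordinate. Put $t=\|a\|$, so that $t^2+s^2=1$.

**Lemma 4.** *For all $x\in\mathbb R$ and $\varsigma\ge0$,*

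$$\mathbb E(x+a\cdot\mathbf z+\varsigma g)_-^2\ge\mathbb E(x+tz+\varsigma g)_-^2.$$

*Proof.* We may assume $t,\varsigma>0$. The function $F(x)=\mathbb E(x+\varsigma g)_-^2$ has a bounded nonincreasing second derivative. An exponential times an independent nonnegative variable is infinitely divisible [30]. So $z$ is the time-one value of a centered pure-jump Lévy process whose Lévy measure $\Pi$ lives on $(0,\infty)$.

Let $L$ and $L'$ be independent Lévy processes with time-one laws those of $a\cdot\mathbf z$ and $tz$. Interpolate as in [31], with $Y=x+L_\lambda+L'_{1-\lambda}$:

$$\frac{d}{d\lambda}\mathbb EF(Y)=\sum_ia_i^2\,\mathbb E\int\!\!\int_0^1y^2(1-v)\big[F''(Y+va_iy)-F''(Y+vty)\big]\,dv\,\Pi(dy).$$

This is nonnegative because $a_i\le t$. ∎

**Lemma 5.** *For each $\eta\in(0,1)$ there is $c(\eta)>0$ such that $\mathbb E(\kappa+X)_-^2\ge c(\eta)$ whenever $\max_ia_i\le1-\eta$.*

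*Proof.* Take a sequence of such $a$, each sorted by decreasing absolute value, and pass to a coordinatewise limit $a\in\ell_2$. By the central limit theorem, $X$ converges in law to $a\cdot\mathbf z+sg$ with $s^2=1-\|a\|^2$. By Fatou's lemma, it suffices to show that this limit is below $-\kappa$ with positive probability.

This is clear if $s>0$. It is also clear if some $a_i<0$, since $z$ is unbounded above. Otherwise $\sum_ia_i\ge1/(1-\eta)>1$. Choose finitely many $a_i$ with sum above $1$. With positive probability, the corresponding coordinates of $\mathbf z$ all equal $-\kappa$ and the centered remainder is nonpositive. ∎

**Lemma 6.** *Let $U$ be a standard normal or a constant larger than $\kappa$. Put $I_0(x)=\mathbb P(U>x)$ and $I_k(x)=\mathbb E(U-x)_+^k/k!$. For $t\in[0,1)$, let $M=(\kappa+tz)/\sqrt{1-t^2}$. Then*

$$\mathbb EI_2(M)\ge\min\{pI_2(0),\,I_2(\kappa)\}.$$

*For normal $U$, also*

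$$\max_{\tau\ge0}\{\mathbb EI_2(M-\tau)-\tau^2/2\}\ge\min\{p/4,\ \tilde f(\kappa)/2\}.$$

*Proof.* We have $I_k'=-I_{k-1}$ and $I_1^2\le2I_0I_2$, and $I_2$ is log-concave. Put $\rho=\sqrt{(1-t)/(1+t)}$. Then

$$M=m+y,\qquad m=\kappa\rho,\qquad y=\frac{1-\rho^2}{2\rho\sigma}\,h.$$

Let $\Psi(\rho)=\mathbb EI_2(M-\tau)-\tau^2/2$. For the first claim take $\tau=0$. For the second take the maximizer, which is unique by strict concavity and satisfies $\tau=\mathbb EI_1(M-\tau)$. We prove that, for $\rho\in(0,1)$,

$$\Psi(\rho)\le pI_2(0)\ \Longrightarrow\ \Psi'(\rho)\le0. \tag{10}$$

This gives $\Psi(\rho)\ge\min\{pI_2(0),\Psi(1)\}$, which is the lemma.

*Step 1: bounding the derivative.* Put $x=m-\tau$. Given $y>0$, the variable $y$ is exponential with a random mean $\eta$. Let $A_k,B_k,C_k$ be the expectations of $I_1,I_2,I_0$, respectively, at $x$ plus a sum of $k$ independent exponentials of mean $\eta$. Then

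$$B_{k-1}-B_k=\eta A_k,\qquad A_{k-1}-A_k=\eta C_k,\qquad A_2^2\le2B_2C_2,\qquad C_2\le C_1.$$

Put $\omega=\eta A_2/B_1=1-B_2/B_1$. These relations give $\eta A_2^2\le(A_0-A_2)B_2$ and $A_1A_2\le2B_1C_2$. Equivalently,

$$A_0-A_2\ge\omega A_0,\qquad A_1-A_2\ge\omega A_1/2. \tag{11}$$

Differentiating at fixed $\tau$, and using $(1+\rho^2)/(2\rho^2)=1+\mathbb Ey/m$, we find

$$\frac{\Psi'}{\kappa}=-pA_0-\theta\,\mathbb EA_1+\frac{\mathbb E[\eta A_2]}{\mathbb E\eta}+\frac\theta m\mathbb E[\eta A_2].$$

Since $A_2$ decreases in $\eta$, the third term is at most $\mathbb EA_2$. By (11),

$$\frac{\Psi'}{\kappa}\le\mathbb E[\omega N],\qquad N=\theta B_1\Big(\frac1m-\frac{A_1}{2B_1}\Big)-pA_0.$$

As $\eta$ grows, $B_1$ decreases. The ratio $A_1/B_1$ increases, since it averages the increasing function $(I_1/I_2)(x+y)$ against the weight $I_2(x+y)e^{-y/\eta}$. So $\{\eta:N>0\}$ is an initial interval.

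By Prékopa's theorem, $B_1=\int I_2(x+\eta e^v)e^{v-e^v}dv$ is log-concave in $\log\eta$. Hence $\omega=-d\log B_1/d\log\eta$ increases in $\eta$. It therefore suffices to prove $\mathbb EN\le0$.

Put $P=pA_0$, $J_1=\theta\,\mathbb EA_1$ and $J_2=\theta\,\mathbb EB_1$, so that $\tau$ is $0$ or $P+J_1$. The hypothesis of (10) is

$$J_2\le\tau^2/2+p\,(I_2(0)-I_2(x)), \tag{12}$$

and the goal is

$$J_2\le(x+\tau)(P+J_1/2). \tag{13}$$

*Step 2: the case $x\ge0$.* Let $L=I_1(x)/I_2(x)$. Log-concavity gives $J_1\ge LJ_2$ and $p(I_2(0)-I_2(x))\le P(e^{Lx}-1)/L$. If (13) fails, then

$$J_2>xP+xLJ_2/2+\tau^2/2.$$

So $xL<2$. Since $(e^v-1)/v\le1/(1-v/2)$ for $0<v<2$, we get $J_2>\tau^2/2+P(e^{Lx}-1)/L$. This contradicts (12).

*Step 3: the case $x=-v<0$.* Now $U$ is normal and $\tau=P+J_1$. We first show that $P\ge v$.

Put $D=2B_0-A_0^2=\operatorname{Var}((g+v)_+)$ and $\lambda=\theta A_0^2/(2B_0)<1$. The ratio $I_1^2/I_2$ is decreasing, so $J_1^2\le2\lambda J_2$. Hence $\tau^2\le P^2/(1-\lambda)+2J_2$, and

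$$\frac p2\ \ge\ 2\Psi\ =\ 2pB_0+2J_2-\tau^2\ \ge\ \frac{2pB_0D}{D+PA_0}.$$

Thus $PA_0\ge D(4B_0-1)$. Write $I=I_1(-v/2)$. We have

- $D\ge\operatorname{Cov}(g,(g+v)_+)^2=\Phi(v)^2$;
- $4B_0-1=4\int_0^vI_1(-y)\,dy\ge4vI$, by convexity;
- $A_0\le I+v\Phi(v)/2$.

Also $4\Phi(v)^2-1\ge3\Phi(v)\cdot0.68\min(1,v)$ and $I\ge0.39\max(1,v)$. These give $(4\Phi(v)^2-1)I\ge v\Phi(v)/2$, so $4\Phi(v)^2I\ge A_0$. Therefore $P\ge v$.

Finally, $I_1(-y)\ge(y/v)I_1(-v)$ for $0\le y\le v$. So (12) gives

$$J_2\le\frac{\tau^2-vP}2\le\frac{(\tau-v)(\tau+P)}2,$$

which is (13). ∎

For normal $U$ we have $f=2I_2$. Lemmas 4 and 6 therefore give, for every core,

$$\mathbb E(\kappa t+X)_-^2\ge ps^2/2, \tag{14}$$

$$\mathbb E(\kappa+X)_-^2\ge s^2\min\{p/2,\ f(\kappa)\}, \tag{15}$$

$$\max_{\tau\ge0}\big\{\mathbb E(\kappa-\tau+X)_-^2-\tau^2\big\}\ge s^2\min\{p/2,\ \tilde f(\kappa)\}. \tag{16}$$

For (14), apply Lemma 4 and keep only the event $h=0$. The maximum in (16) is attained at some $\tau\le(1+\kappa^2)/(2\kappa)$, because the expression is negative beyond that point.

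Taking $U=\kappa+1/\ell$ in Lemma 6, we also obtain

$$\alpha_0(\kappa)\ge2/p,\ \ s>0\quad\Longrightarrow\quad\mathbb E\Big(1-\ell\Big(\frac{\kappa+a\cdot\mathbf z}{s}-\kappa\Big)\Big)_+^2\ge1. \tag{17}$$

### 4.2 The minimum-volume threshold

Call $x\ne0$ *$\eta$-near* $e_l$ if $x_l>(1-\eta)\|x\|$. Call it *$\eta$-far* if it is $\eta$-near no coordinate vector. Write $x^{(l)}=x-x_le_l$.

**Lemma 7.** *Let $\alpha>2/p$.*

*(a) There is $c_1\in(0,1/2)$ such that, whp, $\mathbf 1\cdot x^{(l)}\ge c_1\|x^{(l)}\|$ and $\mathbf 1\cdot x\ge c_1\|x\|$ for all $x\in\mathcal K$ and all $l$.*

*(b) For each $\eta$ there is $\gamma>0$ such that, for every sequence $k'=o(r)$, whp $\mathbf 1\cdot x\ge(1+\gamma)\|x_S\|$ for all $\eta$-far $x\in\mathcal K$ and all $|S|\le k'$.*

*(c) Suppose also that $\alpha>1/\tilde f(\kappa)$, and put $y=H\mathbf 1/(n\mu)$. For each $\eta$ there is $\gamma>0$ such that, whp, $y\cdot x\ge(1+\gamma)\|x\|$ for all $\eta$-far $x\in\mathcal K$. Moreover, whp $y\cdot x\ge(1-o(1))\|x\|$ on all of $\mathcal K$.*

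*Proof.* (a) Fix $2<\alpha'<\alpha p$. Whp every row has $\lfloor\alpha'r\rfloor$ zeros. Given row $l$, the columns of its first $\lfloor\alpha'r\rfloor$ zeros form, after row $l$ is deleted, a matrix with i.i.d. entries. The exponential probability bound lets us apply Corollary 1 to all $r$ of these matrices.

If the first inequality fails, then by (3) the vector $x^{(l)}/\|x^{(l)}\|$ is feasible for the $l$th matrix with $m=\kappa c_1$. Jensen's inequality gives $\mathbb EX_-^2\ge s^2/2$. The fourth moment bound gives $\mathbb EX_-^2\ge(\mathbb E|X|/2)^2\ge c$. Hence

$$\alpha'\,\mathbb E(\kappa c_1+X)_-^2-s^2\ge(\alpha'-2)c-2\alpha'\kappa c_1,$$

which contradicts (4) for small $c_1$ and $\varepsilon$. For the second inequality, sum the first over $l$ and use $\|x^{(l)}\|\ge\|x\|-x_l^2/\|x\|$.

(b) Normalize $x$, and enlarge $S$ to a core of size $k'+\lceil r^{4/5}\rceil$. If the claim fails, then $x$ is feasible with $m=\kappa(1+\gamma)t$. By (14) and Lemma 5,

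$$\alpha\,\mathbb E(\kappa t+X)_-^2-s^2\ge(\alpha-2/p)\,c(\eta).$$

This contradicts (4) for small $\gamma$, chosen independently of $k'$.

(c) Whp $\|y-\mathbf 1\|\le C$ and $\|y-\mathbf 1\|_\infty=o(1)$. For a unit vector $x\in\mathcal K$, the nonnegative vector $\kappa(\mathbf 1\cdot x)\mathbf 1+Z^Tx$ has average $\kappa\,y\cdot x$. If $y\cdot x<1+\gamma$, then $\mathbf 1\cdot x$ is bounded, and (5) applies with $b=\kappa(1+\gamma)$.

Let $\bar\alpha=\max\{2/p,1/\tilde f(\kappa)\}$. By (16) and Lemma 5, at $b=\kappa$ the left side of (5) exceeds $s^2$ by at least $(\alpha-\bar\alpha)c(\eta)$ for some $\tau$. This is a contradiction for small $\gamma$.

If instead $x$ is $\eta$-near $e_l$, then (a) gives

$$y\cdot x\ge y_lx_l-\|y-\mathbf 1\|\,\|x^{(l)}\|\ge1-C\sqrt\eta-o(1).$$

Letting $\eta\to0$ proves the last claim. ∎

Part (c) is an approximate SSC in which $\mathbf 1$ is replaced by the empirical mean $y$. It can hold when the SSC fails, and it will control all but $o(r)$ rows of an admissible matrix. Parts (a) and (b) then make the recovery exact.

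**Theorem 1.**

*(a) If $\alpha<2/(1-\theta)$, then whp the true factorization is not even a local minimum of (1).*

*(b) If $\alpha>\max\{2/(1-\theta),\,1/\tilde f(\kappa)\}$, then whp $H$ is identifiable.*

*Proof.* (a) Row $1$ has $(\alpha p+o(1))r$ zeros, and $\alpha p<2$. For $m_0\ge0$, the Gaussian system $g_j\cdot u\ge m_0$ has a unit solution whp at densities below $1/f(-m_0)$ [14, 15]. Choose $m_0>0$ with $\alpha p<1/f(-m_0)$.

Apply Proposition 2 to the columns with $H_{1j}=0$, after deleting row $1$. We obtain $x\perp\mathbf 1$ with $x_1=0$ and $h_j\cdot x\ge\sigma m_0/2$ on those columns. Subtract a small multiple of $(\mathbf 1-e_1)/r$ from $x$. This gives $v$ with $v_1=0$, $\mathbf 1\cdot v<0$, and $h_j\cdot v>0$ on the same columns.

Let $Q$ have first row $e_1+\varepsilon v$, and $i$th row $(1-\varepsilon v_i)e_i$ for $i\ge2$. For all small $\varepsilon>0$, $Q$ is admissible and $\det Q=\prod_i(1-\varepsilon v_i)>1$.

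(b) *Choice of constants.* By Lemma 7(a), $\mathcal K$ contains no line, so $H$ has rank $r$. Every $x\in\mathcal K$ with $\mathbf 1\cdot x=1$ has $\|x\|\le R:=1/c_1$. If such an $x$ is $\eta$-near $e_l$, then

$$\|x^{(l)}\|\le R\sqrt{2\eta},\qquad x_l^2\le x_l\le1-c_1\|x^{(l)}\|. \tag{18}$$

Choose the following constants, in this order:

- $\eta_0$ with $R\sqrt{2\eta_0}\le c_1/2$;
- $\gamma_0$ as given by Lemma 7(b) for $\eta_0$;
- $L\ge1$ with $R^2/L^2<\min\{3/4,\ 1-(1+\gamma_0)^{-2}\}$;
- $\eta_1\le\eta_0$ with $L^2R\sqrt{2\eta_1}\le c_1/2$.

By (18), for $x\in\mathcal K$,

$$\mathbf 1\cdot x=1,\quad x\text{ is }\eta_0\text{-near }e_l,\quad x\ne e_l\quad\Longrightarrow\quad\|x\|<1. \tag{19}$$

*Almost all rows.* Let $Q$ be admissible with rows $q_i$ and $|\det Q|\ge1$. For each $l$, *select* one row that is $\eta_1$-near $e_l$, if there is one. Let $S$ be the set of $l$ with no such row. The number of unselected rows is $|S|$.

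Since $\sum_iq_i=\mathbf 1$, the AM–GM inequality gives $\prod_iy\cdot q_i\le(y\cdot\mathbf 1/r)^r=e^{o(r)}$. List the selected rows first, and write $|\det Q|$ as the product of the distances from each row to the span of the earlier ones. By Lemma 7(c), this distance is at most

- $(1+o(1))\,y\cdot q_i$ for a selected row;
- $(1+\gamma_1)^{-1}\,y\cdot q_i$ for an $\eta_1$-far row, where $\gamma_1>0$ is a constant;
- $(\tfrac12+o(1))\,y\cdot q_i$ for any other row, since its direction is within $2\sqrt{2\eta_1}\le\frac12$ of that of a selected row.

Hence whp $|S|\le k'$ for all such $Q$, for some deterministic $k'=o(r)$.

*The remaining rows.* Rescale each row to have sum one. Since $\prod_i\mathbf 1\cdot q_i\le1$, the determinant is still at least $1$ in absolute value. Now multiply the columns in $S$ by $L$, and divide the unselected rows by $L$. This leaves the determinant unchanged.

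By (18), a selected row $x$ near $e_l$ now has squared norm at most

$$x_l^2+L^2\|x^{(l)}\|^2\le1-c_1\|x^{(l)}\|/2.$$

An unselected row $x$ has squared norm $\|x_S\|^2+\|x_{S^c}\|^2/L^2$. This is strictly less than $1$ in each of three cases.

- If $x$ is $\eta_0$-far, Lemma 7(b) gives $\|x_S\|\le(1+\gamma_0)^{-1}$.
- If $x$ is $\eta_0$-near $e_l$ with $l\notin S$, then $\|x_S\|\le\|x^{(l)}\|\le1/2$.
- If $x$ is $\eta_0$-near $e_l$ with $l\in S$, then $x\ne e_l$ by the definition of $S$, and (19) applies.

By Hadamard's inequality, every row is selected and has $x^{(l)}=0$. So the $q_i$ are multiples of distinct coordinate vectors. As the column sums are one, $Q$ is a permutation matrix. ∎

### 4.3 The SSC threshold

**Theorem 2.**

*(a) If $\alpha<\max\{2/(1-\theta),\,\alpha_c(\kappa)\}$, then whp the SSC fails.*

*(b) If $\alpha>\max\{2/(1-\theta),\,1/f(\kappa)\}$, then whp the SSC holds.*

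*(c) Suppose $\alpha_0(\kappa)\ge2/(1-\theta)$. Then whp the SSC holds for every $\alpha>\alpha_c(\kappa)$, so its threshold is exactly $\alpha_c(\kappa)$.*

*Proof.* (a) For $\alpha<2/p$, use Theorem 1(a). For $\alpha<\alpha_c$, Lemma 3(b) and Proposition 2 give a unit vector $x\perp\mathbf 1$ with all $z_j\cdot x\ge-\kappa''$, for some constant $\kappa''\in(0,\kappa)$. Fix $\lambda\in(\kappa''/\kappa,1)$ and put $x'=x+\lambda\mathbf 1/r$. Then

$$h_j\cdot x'\ge-\sigma\kappa''+\lambda\mu-o(1)>0\quad\text{for all }j,\qquad \mathbf 1\cdot x'=\lambda<\|x'\|.$$

This violates (2).

In (b) and (c) we have $\alpha>2/p$, in the latter case by Lemma 3(a). So Lemma 7(a) and (19) hold, and any $x$ violating (2) is $\eta_0$-far. By (3), it satisfies $\kappa\mathbf 1+Z^Tx\ge0$.

(b) By (15) and Lemma 5, $\alpha\,\mathbb E(\kappa+X)_-^2-s^2$ is bounded below by a positive constant. This contradicts (4).

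(c) By (4) and Lemma 5, $s\ge s_0$ for a constant $s_0>0$. By (17), $M=(\kappa+a\cdot\mathbf z)/s$ satisfies (8). Proposition 3 applies to every sequence of such margins. With Lemma 3(c), it gives $\mathcal E_{r-k,n}(M)\ge cr$, uniformly in $a$.

The variable $d=\min_{\|u\|=1}\|((M_j+g_j\cdot u)_-)_j\|$ thus has $\mathbb Ed^2\ge cr$ and $\mathbb Ed^4\le Cr^2$. By Hölder's inequality, $\mathbb Ed\ge c'\sqrt r$. Hence $\mathcal D(a,s,\kappa,B)\ge s_0c'$, which contradicts Proposition 1. ∎

### 4.4 Concrete parameter values

**Corollary 2.**

*(a) The identifiability threshold is exactly $2/(1-\theta)$ for every $\theta\in(0,1)$ if $\chi\ge5/2$. This covers Dirichlet$(\nu)$ weights with $\nu\le2/3$, for which $\chi=1+1/\nu$.*

*(b) For every $\xi$ as in Section 2.2, the identifiability threshold is $2/(1-\theta)$ if $\theta\le0.19$ or $\theta\ge0.67$. The SSC threshold is $2/(1-\theta)$ if $\theta\ge0.77$.*

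*(c) For Dirichlet$(1)$ weights and $\theta\le1/3$, the SSC threshold is $\alpha_c(\sqrt{\theta/(2-\theta)})$, and it strictly exceeds $2/(1-\theta)$.*

*Proof.* (a) We need $2\tilde f(\kappa)\ge1-\theta$. The function $\tilde f$ is convex. At $\kappa_0=1/\sqrt{2\pi}$ its maximizer is $\tau=\kappa_0$, and the tangent there gives $2\tilde f(\kappa)\ge1+1/\pi-4\kappa_0\kappa$. Also $\theta\ge\frac52\kappa^2/(1+\kappa^2)$, which forces $\kappa^2<2/3$. So it suffices that the cubic

$$(1/\pi-4\kappa_0\kappa)(1+\kappa^2)+\tfrac52\kappa^2$$

be positive on $[0,\sqrt{2/3}]$. It exceeds $0.02$ at both endpoints and at its only local minimum, $\kappa\approx0.474$.

(b) Since $\chi\ge2$ and $f,\tilde f$ are decreasing, we may take $\chi=2$. Then $p/2=1/(1+\kappa^2)-1/2$. For fixed $\tau$, the derivative of $f(\kappa-\tau)-\tau^2-p/2$ in $\kappa$ is

$$\frac{2\kappa}{(1+\kappa^2)^2}-2\,\mathbb E(g-\kappa+\tau)_+ .$$

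It is negative for $\tau=0.48$ and $\kappa\le0.33$, where the expectation exceeds $0.39$. It is positive for $\tau\le0.19$ and $0.7\le\kappa\le1$, where the expectation is below $0.2$ and the first term is at least $1/2$.

So three evaluations of $f(m)=(1+m^2)\bar\Phi(m)-m\phi(m)$ suffice. At $(\theta,\tau)=(0.19,0.48)$, $(0.67,0.19)$ and $(0.77,0)$, the quantity $f(\kappa-\tau)-\tau^2$ exceeds $0.406$, $0.1657$ and $0.117$, respectively. The corresponding values of $p/2$ are $0.405$, $0.165$ and $0.115$.

(c) Here $\kappa^2\le1/5$, so $1/p\le1+\frac52\kappa^2$. The ratio $2\ell/\kappa$ decreases in $\kappa$ and exceeds $2.46$ at $\kappa^2=1/5$. Also $\ell^2\ge1/(2\pi)>0.15$. Hence $(1+\kappa\ell)^2>1+2.6\kappa^2>1/p$. Apply Theorem 2(c) and Lemma 3(a). ∎

Table 1 gives rounded values for Dirichlet$(1)$ weights. In its first four columns the SSC threshold equals $\alpha_c(\kappa)$, and the interval shown is the one from Lemma 3(a).

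**Table 1.** Thresholds for $n/r$ with Dirichlet$(1)$ weights.

| $\theta$ | 0.05 | 0.10 | 0.15 | 0.30 | 0.50 | 0.70 | 0.80 |
|---|---|---|---|---|---|---|---|
| Identifiability | 2.11 | 2.22 | 2.35 | [2.85, 3.09] | [4, 4.44] | 6.67 | 10 |
| SSC | [2.30, 2.62] | [2.45, 2.93] | [2.60, 3.23] | [3.01, 4.12] | [4, 5.54] | [6.66, 7.55] | 10 |

## 5 Conclusion

For sparse Dirichlet weights with $\nu\le2/3$, minimum-volume NMF becomes identifiable exactly when each row of the weight matrix has about $2r$ zeros, at every fixed density. The same holds for all $\nu\le1$ at low and high densities. At low density the SSC requires strictly more samples, and its threshold is the capacity of the negative spherical perceptron.

Two ranges remain open. For $2/3<\nu\le1$ and $0.19<\theta<0.67$, the two bounds of Theorem 1 need not match, although numerically their ratio stays below $1.12$. For $\nu=1$ and $1/3<\theta<0.77$, we expect the lower bound of Theorem 2(a) to be the SSC threshold, but we have not proved this on the whole range. Our results concern the noiseless global optimum of (1) and do not provide an efficient algorithm for finding it.
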